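\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nE}[1]{\|#1\|_{\E}}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Anticommuting time-frequency shifts and the worst-case capacity of discrete delay-Doppler channels with independent phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete delay-Doppler channels that are known to the receiver only, and whose paths have unit total power and independent uniform phases. Without Doppler shifts, the capacity at signal to noise ratio $P$ is $\log P-O(1)$ for every power profile. We show that arbitrary Doppler shifts can destroy half of the degrees of freedom, and no more: the infimum of the capacity is exactly $\frac12\log(1+2P)$ for every $P$. It is approached precisely when the relative time-frequency shifts of the paths nearly anticommute. For fixed $P$, the worst channels of spread $\Delta\ge2$ exceed it by an amount of order $1/\log\Delta$. We also prove a delocalisation theorem for the singular values of channels with non-sparse profiles, and deduce that channels of bounded spread keep all their degrees of freedom, uniformly in the profile.
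\end{abstract}

\begin{IEEEkeywords}
Delay-Doppler channels, PI assumption, Shannon capacity, anticommutation, delocalisation.
\end{IEEEkeywords}

\section{\textbf{Introduction}}

This paper deals with multipath channels in which each path shifts the signal both in time and in frequency. Write $e(\theta)=e^{2\pi i\theta}$. For $v=(m,\nu)\in\Z^2$, let $\pi(v)$ be the unitary operator on $\C^N$ given by
\[
\pi(v)\mathbf{x}[t]=e(\nu t/N)\,\mathbf{x}[t-m],\qquad t\in\Z_N .
\]
A transmitted sequence $\mathbf{x}$ is received as
\begin{equation}\label{channel}
\mathbf{y}=H\mathbf{x}+\mathbf{w},\qquad H=\sum_{k=1}^{n}\alpha_kX_k\pi(v_k).
\end{equation}
Here $\mathbf{w}$ is standard complex white Gaussian noise, and the $k$-th path has amplitude $\alpha_k>0$, phase $X_k$ and position $v_k=(m_k,\nu_k)$.

\begin{mydef}[PI channel]
We call $H$ a \emph{phase independent (PI) channel} of length $N$ if the amplitudes and positions are deterministic, the powers $p_k=\alpha_k^2$ add up to $1$, and the $X_k$ are independent and uniform on the unit circle. Its \emph{spread} is
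\[
\Delta=\Delta(H)=\frac{LM}{N},\qquad L=\max_{k,l}|m_k-m_l|,\quad M=\max_{k,l}|\nu_k-\nu_l| .
\]
\end{mydef}

The receiver knows $H$, and the transmitter knows only its law. The capacity at signal to noise ratio (SNR) $P$, in nats per sample, is
\[
C_H(P)=\frac1N\sup_{\E\|\mathbf{x}\|^2=PN}I(\mathbf{x};(\mathbf{y},H)).
\]

When all the $\nu_k$ vanish, the channel is linear time invariant (LTI). Bombar and Fish \cite{BF} used the delocalisation of the sums $\sum\alpha_kX_k$ to bound the capacity of LTI PI channels from below, uniformly in the power profile. For these channels one even has
\begin{equation}\label{lti}
C_H(P)\ge\log P+\E\log\Big|\sum_k\alpha_kX_k\Big|^2\ge\log P-\log2,
\end{equation}
by the sharp Khinchin inequality of K\"onig \cite{K}, whose proof was completed in \cite{RTW}.

The model of \cite{BF} is derived for a static environment. We ask what remains of these uniform bounds when the environment moves. The main result is that half of the degrees of freedom can be lost.

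\begin{thm}\label{main}
For every $P>0$ there are $c_1,c_2>0$, depending only on $P$, such that for all $\Delta_0\ge2$
\[
\frac{c_1}{\log\Delta_0}\le\inf_{\Delta(H)\le\Delta_0}C_H(P)-\frac12\log(1+2P)\le\frac{c_2}{\log\Delta_0},
\]
where $H$ ranges over PI channels of all lengths. The same bounds, with $N$ in place of $\Delta_0$, hold for the infimum over all PI channels of length $N\ge2$. In particular,
\[
\inf_H C_H(P)=\tfrac12\log(1+2P).
\]
\end{thm}

\begin{remark}\label{collapse}
The upper bound comes from $n$ paths of equal power placed along a hyperbola:
\begin{equation}\label{example}
v_k=\big(3^k,\ \lfloor N/(2\cdot3^k)\rfloor\big),\qquad k=1,\dots,n,\quad N\ge9^n .
\end{equation}
For these channels delocalisation fails. As $n\to\infty$, the mean empirical distribution of the singular values of $H$ tends to $\frac12\delta_0+\frac12\delta_{\sqrt2}$.
\end{remark}

We can also describe all the nearly worst channels. For $v=(m,\nu)$ and $v'=(m',\nu')$ put $[v,v']=(\nu m'-\nu'm)/N$, so that
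\begin{equation}\label{comm}
\pi(v)\pi(v')=e([v,v'])\,\pi(v')\pi(v).
\end{equation}
Define
\[
\rho=\rho(H)=\sum_{j,k,l}p_jp_kp_l\big(1+\cos2\pi[v_k-v_j,v_l-v_j]\big)\in(0,2].
\]
This number is small when two typical shifts, measured relative to a third, nearly anticommute.

\begin{thm}\label{twosided}
For every $P>0$ there is $c(P)>0$ such that every PI channel satisfies
\[
\tfrac12\log(1+2P)+c(P)\rho\ \le\ C_H(P)\ \le\ \tfrac12\log(1+2P+\rho P^2).
\]
\end{thm}

If the power profile is fixed, the damage appears in the high SNR offset $\cL(H)=\lim_{P\to\infty}(C_H(P)-\log P)$. By (\ref{lti}), the offset of an LTI PI channel is at least $-\log2$. Doppler shifts can make every path except the strongest one useless.

\begin{thm}\label{offset}
For every power profile $(p_1,\dots,p_n)$, the PI channels with this profile satisfy
\[
\lim_{N\to\infty}\ \min_{v_1,\dots,v_n}\cL(H)=\log\max_kp_k .
\]
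\end{thm}

Next we turn to channels of moderate spread. Let $\cN_H(\eps)$ be the expected proportion of singular values of $H$ that are at most $\eps$. Following \cite{BF}, we consider profiles in which any four paths carry power at most $1-\eps_0$, and we call them \emph{$\eps_0$-non-sparse}. For LTI channels with such profiles, Theorem I.6 of \cite{BF} gives $\cN_H(\eps)=O(\eps^2)$. We extend this to non-commuting shifts.

\begin{thm}\label{deloc}
For every $\eps_0>0$ there is $K$ such that every PI channel with an $\eps_0$-non-sparse profile satisfies
\[
\cN_H(\eps)\le K(\eps^2+\Delta)\qquad\text{for all }\eps>0 .
\]
\end{thm}

The term $\Delta$ is of the right order. In Appendix \ref{appC} we give channels with five equal paths and arbitrarily small spread for which $\cN_H(e^{-c/\Delta})\ge c\Delta$, with an absolute constant $c>0$. Theorem \ref{deloc} has the following consequence for arbitrary profiles.

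\begin{thm}\label{spread}
There is an absolute constant $K$ such that, for every PI channel and every $P\ge1$,
\[
C_H(P)\ge\log P-\log(1+\Delta\log P)-K .
\]
\end{thm}

\begin{remark}
The closest relative of Theorem \ref{main} known to us is due to Haagerup and Musat \cite{HM}. They proved that $1/\sqrt2$ is the best constant in the $L^1$ Khinchin inequality for sums $\sum X_kA_k$ with arbitrary matrix coefficients. Their lower bound uses the same fourth moment as ours, and their extremal sums also vanish on about half of the space. Their extremal coefficients are partial isometries with large kernels. Ours have to be multiples of time-frequency shifts, each of which is invertible.
\end{remark}

\section{\textbf{Delay-Doppler discrete channels}}

Equation (\ref{channel}) is the discrete model of \cite{FGHSS}, with the random phases of \cite{BF}. A signal of bandwidth $W$ and duration $T$ has $N=TW$ samples. The position $(m,\nu)$ stands for the delay $m/W$ and the Doppler shift $\nu/T$. Hence $\Delta=(L/W)(M/T)$ is the usual product of the delay spread and the Doppler spread. Since $\pi(v)$ depends only on $v$ modulo $N$, the positions can always be chosen so that $\Delta\le N$.

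We write $U_k=\pi(v_k)$ and $\tau=\frac1N\tr$, and we let $Y$ be a uniformly chosen eigenvalue of the random matrix $H^*H$. Thus $\cN_H(\eps)=\Prob(Y\le\eps^2)$.

Multiplying each $U_k$ by a constant of modulus one does not change the law of $H$. Consequently, subtracting a common $v$ from all the positions gives a channel with the law of $\pi(v)^*H$. Such a \emph{translation} preserves the law of $Y$.

We will also use the identity
\begin{equation}\label{twirl}
N^{-2}\sum_{u\in\Z_N^2}\pi(u)Q\pi(u)^*=\tau(Q)I .
\end{equation}
Indeed, averaging over frequency shifts removes the off-diagonal entries of $Q$, and averaging over time shifts equalises the diagonal ones.

\begin{lemma}\label{formula}
For every PI channel, $C_H(P)=\E\log(1+PY)$.
\end{lemma}
\begin{proof}
By Telatar's formula \cite{T}, $NC_H(P)$ is the maximum of the concave function $F(Q)=\E\log\det(I+HQH^*)$ over $Q\ge0$ with $\tau(Q)=P$. By (\ref{comm}), $\pi(u)^*H\pi(u)$ has the law of $H$, so $F(\pi(u)Q\pi(u)^*)=F(Q)$. Concavity and (\ref{twirl}) give $F(Q)\le F(PI)$.
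\end{proof}

\begin{lemma}\label{sub}
Let $G$ be a set of paths of total power $p>0$, and let $H'=p^{-1/2}\sum_{k\in G}\alpha_kX_kU_k$. Then $C_H(P)\ge C_{H'}(pP)$. In particular, $C_H(P)\ge\log(1+P\max_kp_k)$.
\end{lemma}
\begin{proof}
Obtain $H_z$ from $H$ by multiplying the terms outside $G$ by $z\in\C$. By the Cauchy--Binet formula, $\det(I+PH_z^*H_z)$ is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. The value of this logarithm at $0$ is therefore at most its mean over $|z|=1$. Now take expectations, noting that $H_z$ has the law of $H$ when $|z|=1$.
\end{proof}

\section{\textbf{On the worst-case capacity under the PI assumption}}

\subsection{\textbf{Preliminaries}}

For a random matrix $Z$ put $\nE{Z}^2=\E\,\tau(Z^*Z)$. Distinct Laurent monomials in $X_1,\dots,X_n$ are orthonormal. So if $Z$ is a Laurent polynomial with matrix coefficients, $\nE{Z}^2$ is the sum of the squared norms of the coefficients. For example, (\ref{comm}) gives
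\begin{equation}\label{square}
\nE{H^2}^2=\sum_kp_k^2+\sum_{k\ne l}p_kp_l\big(1+\cos2\pi[v_k,v_l]\big).
\end{equation}
Since $\rho$ is an average over $j$, we can always translate the channel so that one position is $0$ and
\begin{equation}\label{normal}
\sum_{k,l}p_kp_l\big(1+\cos2\pi[v_k,v_l]\big)\le\rho .
\end{equation}
The next two lemmata are proved in Appendix \ref{appA}.

\begin{lemma}\label{moments}
We have $\E Y=1$ and $\E Y^2\le2$. Moreover, $\mu=\E[Y(Y-2)^2]$ satisfies
\[
\rho/6\le\mu\le\rho,\qquad \E[Y^2(Y-2)^2]\le12\mu .
\]
\end{lemma}

\begin{lemma}\label{count}
There is an absolute constant $c>0$ such that $\rho\ge c/\log(2+\Delta)$ for every PI channel.
\end{lemma}

The following lemma supplies the examples for Theorems \ref{main} and \ref{offset}.

\begin{lemma}\label{hyperbola}
Let $d,B\ge2$ be integers with $B\equiv1\pmod d$, and let $N\ge B^{2n}$. The positions
\[
v_k=\big(B^k,\lfloor N/(dB^k)\rfloor\big),\qquad k=1,\dots,n,
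\]
have spread at most $B^n$. For $k<l$, the distance from $[v_k,v_l]$ to $\frac1d+\Z$ is at most $2B^{k-l}$.
\end{lemma}
\begin{proof}
The first claim holds because $L\le B^n$ and $M\le N$. The number $[v_k,v_l]$ differs from $(B^{l-k}-B^{k-l})/d$ by at most $B^l/N\le B^{-n}\le B^{k-l}$. Finally, $B^{l-k}/d\in\frac1d+\Z$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{twosided}}}

\subsubsection{\textbf{The upper bound}}
The positive definite matrices $I+PH^*H$ and $I+PHH^*$ have the same determinant, and their product has positive eigenvalues. By the inequality of arithmetic and geometric means,
\[
\frac2N\log\det(I+PH^*H)\le\log\tau\big((I+PH^*H)(I+PHH^*)\big).
\]
Since $\tau(H^*HHH^*)=\tau((H^2)^*H^2)$, Jensen's inequality gives
\begin{equation}\label{upper}
C_H(P)\le\tfrac12\log\big(1+2P+P^2\nE{H^2}^2\big).
\end{equation}
After a translation, (\ref{square}) and (\ref{normal}) show that $\nE{H^2}^2\le\rho$.

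\subsubsection{\textbf{The lower bound}}
For $s,y\ge0$ we have the identity
\[
\frac{y}{1+sy}=\frac{(1+4s)y-sy^2}{(1+2s)^2}+\frac{s^2}{(1+2s)^2}\cdot\frac{y(y-2)^2}{1+sy}.
\]
Substitute $y=Y$. By Lemma \ref{moments}, the first term on the right has mean at least $1/(1+2s)$. By the same lemma, $Y$ has mean at most $12$ under the probability measure with density $Y(Y-2)^2/\mu$. Jensen's inequality for this measure gives
\[
\E\,\frac{Y(Y-2)^2}{1+sY}\ge\frac{\mu}{1+12s}\ge\frac{\rho}{6(1+12s)} .
\]
Integrating over $s\in[0,P]$ and using Lemma \ref{formula}, we obtain the lower bound with
\[
c(P)=\frac16\int_0^P\frac{s^2\,ds}{(1+2s)^2(1+12s)} .
\]
\qed

\subsection{\textbf{Proof of Theorem \ref{main}}}

The lower bounds follow from Theorem \ref{twosided} and Lemma \ref{count}. For a given length $N$ we choose the positions so that $\Delta\le N$.

For the upper bounds take the channel (\ref{example}), which is the case $d=2$, $B=3$ of Lemma \ref{hyperbola}. For $k\ne l$ that lemma gives
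\[
1+\cos2\pi[v_k,v_l]\le8\pi^2\,9^{-|k-l|}.
\]
Since $\sum_{k\ne l}9^{-|k-l|}\le n/4$, Equation (\ref{square}) yields $\nE{H^2}^2\le(1+2\pi^2)/n\le21/n$. By (\ref{upper}),
\begin{equation}\label{explicit}
C_H(P)\le\tfrac12\log\Big(1+2P+\frac{21P^2}{n}\Big)\le\tfrac12\log(1+2P)+\frac{6P}{n}.
\end{equation}
Choose $n=\lfloor\log_3\Delta_0\rfloor$ if the spread is prescribed, and $n=\lfloor\log_9N\rfloor$ if the length is prescribed. The cases $\Delta_0<3$ and $N<9$ are covered by a single path, after enlarging $c_2$. \qed

\smallskip
We can now justify Remark \ref{collapse}. By (\ref{explicit}) and Theorem \ref{twosided}, $\rho\to0$ as $n\to\infty$. By Lemma \ref{moments}, the variables $Y$ are uniformly integrable, and every limit law is supported on $\{0,2\}$ and has mean $1$. The only such law is $\frac12\delta_0+\frac12\delta_2$.

\subsection{\textbf{Proof of Theorem \ref{offset}}}

Lemma \ref{sub} gives $\cL(H)\ge\log\max_kp_k$ for all positions. For the converse, fix $d\ge2$. Monotone convergence, the inequality of means and Jensen's inequality give
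\[
\cL(H)=\frac1{dN}\,\E\log|\det H^d|^2\le\frac1d\log\nE{H^d}^2 .
\]
Expand $H^d$ and order the factors of each word by means of (\ref{comm}). This gives
\[
\nE{H^d}^2=\sum_{j_1+\dots+j_n=d}p_1^{j_1}\cdots p_n^{j_n}\,|c_{\mathbf j}|^2 .
\]
Here $c_{\mathbf j}$ is a sum over the words that contain each letter $k$ exactly $j_k$ times. A word contributes the product of the factors $e(-[v_k,v_l])$ over its inversions, that is, over the pairs of places in which a letter $l$ precedes a letter $k<l$.

Take the positions of Lemma \ref{hyperbola}, with an admissible $B=B(N)$ tending to infinity with $N$. All the factors then tend to $q=e(-1/d)$. By MacMahon's formula for the generating function of inversions \cite[Section 1.7]{St},
\[
c_{\mathbf j}\longrightarrow\frac{(d)_q!}{(j_1)_q!\cdots(j_n)_q!},\qquad\text{where }(j)_q!=\prod_{i=1}^j\frac{1-q^i}{1-q},
\]
provided that all $j_k<d$. This limit is $0$, because $q$ is a primitive $d$-th root of unity. If some $j_k=d$, then $c_{\mathbf j}=1$. Therefore
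\[
\limsup_{N\to\infty}\ \min_{v_1,\dots,v_n}\cL(H)\le\frac1d\log\sum_kp_k^d ,
\]
and it remains to let $d\to\infty$. \qed

\section{\textbf{On delocalisation of the singular values}}

\subsection{\textbf{Preliminaries}}

We will compare $H$ with a diagonal matrix on a larger space, whose entries are scalar sums with independent phases. Two lemmata are needed, and both are proved in Appendix \ref{appB}. The first is a form of Theorem I.6 of \cite{BF}.

\begin{lemma}\label{scalar}
Let $\eta>0$ and $\beta_k\ge0$. Suppose that $\sum_{k\notin F}\beta_k^2\ge\eta$ for every set $F$ of at most four indices. Then $\sum\beta_kX_k$ has a density on $\C$ bounded by $K/\eta$, where $K$ is absolute.
\end{lemma}

\begin{lemma}\label{window}
Let $\Delta=LM/N\le1/16$. For $v\in\Z^2$, let $\Lambda_v$ be the diagonal matrix with entries $e([v,u])$, $u\in\Z_N^2$. There is an isometry $V:\C^N\to\C^{N^2}$, all of whose rows have squared norm $1/N$, such that
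\[
\|\Lambda_vV-V\pi(v)\|_{\rm op}\le15\sqrt\Delta\qquad\text{for all }v\in\{0,\dots,L\}\times\{0,\dots,M\}.
\]
\end{lemma}

\subsection{\textbf{Proof of Theorem \ref{deloc}}}

In this proof $K$ denotes constants that depend only on $\eps_0$, and $\|\cdot\|_p$ is the unnormalised Schatten norm. Since $\cN_H$ is non-decreasing and at most $1$, we may assume that $\Delta\le1/16$ and $\eps^2\ge\Delta$. Translate the positions into the rectangle of Lemma \ref{window}, and put
\[
\Sigma=\sum_k\alpha_kX_k\Lambda_{v_k},\qquad D_k=\Lambda_{v_k}V-VU_k,\qquad D=\Sigma V-VH=\sum_k\alpha_kX_kD_k .
\]
Each diagonal entry $\sigma_u$ of $\Sigma$ has the law of $\sum\alpha_kX_k$.

\subsubsection{\textbf{A deterministic bound}}
Let $\chi$ be the diagonal projection onto the coordinates with $|\sigma_u|\le2\eps$. Let $\Phi$ be diagonal, with entries $\Phi_u=0$ on these coordinates and $\Phi_u=1/\sigma_u$ on the others. Then $I=\chi+\Phi\Sigma$ and $\|\Phi\|_{\rm op}\le1/(2\eps)$.

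Let $E$ be the spectral projection of $H^*H$ for the interval $[0,\eps^2]$, and let $r$ be its rank. We have
\[
VE=\chi VE+\Phi VHE+\Phi DE .
\]
Since $\|HE\|_2\le\eps\sqrt r$, H\"older's inequality gives
\[
\sqrt r\le\|\chi V\|_2+\tfrac12\sqrt r+r^{1/4}\|\Phi D\|_4 .
\]
The last term is at most $\frac14\sqrt r+\|\Phi D\|_4^2$. Hence
\begin{equation}\label{rank}
r\le32\big(\|\chi V\|_2^2+\|\Phi D\|_4^4\big).
\end{equation}

\subsubsection{\textbf{Averaging over the phases}}
By Lemmata \ref{scalar} and \ref{window},
\[
\E\|\chi V\|_2^2=N\,\Prob\Big(\Big|\sum_k\alpha_kX_k\Big|\le2\eps\Big)\le KN\eps^2 .
\]
In the second term of (\ref{rank}), the matrices $\Phi$ and $D$ are dependent. To separate them, split the paths into at most $1+4/\eps_0$ groups, each of which is a single path or has power at most $\eps_0/2$. This is done by leaving each path with $p_k>\eps_0/4$ alone and collecting the others greedily.

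For a group $G$ put $D_G=\sum_{k\in G}\alpha_kX_kD_k$. We claim that, conditionally on $D_GD_G^*$, each $\sigma_u$ has density at most $K$. If $G$ is a single path, then $D_GD_G^*$ is deterministic and Lemma \ref{scalar} applies directly. Otherwise, condition on the phases in $G$ and apply that lemma to the remaining paths, with $\eta=\eps_0/2$. The claim implies that
\[
\E\big[\,|\Phi_u|^4\bigm|D_GD_G^*\big]\le K\int_{|z|>2\eps}|z|^{-4}\,d^2z\le K\eps^{-2}.
\]
Hermitian matrices satisfy $\tr(ABAB)\le\tr(A^2B^2)$. Taking $A=\Phi^*\Phi$ and $B=D_GD_G^*$, we get
\[
\E\|\Phi D_G\|_4^4\le\sum_u\E\Big[|\Phi_u|^4\big((D_GD_G^*)^2\big)_{uu}\Big]\le K\eps^{-2}\,\E\tr\big((D_G^*D_G)^2\big).
\]
In the last expectation only two pairings of the phases survive. Each term is a weight $p_kp_l$ times the trace of an $N\times N$ matrix of norm at most $(15\sqrt\Delta)^4$. So the expectation is at most $2N(15\sqrt\Delta)^4$.

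Summing over the groups by the triangle inequality, we obtain
\[
\E\|\Phi D\|_4^4\le KN\Delta^2\eps^{-2}\le KN\eps^2 .
\]
Thus (\ref{rank}) gives $\cN_H(\eps)=\E r/N\le K\eps^2$. \qed

\subsection{\textbf{Proof of Theorem \ref{spread}}}

We first show that every PI channel satisfies
\begin{equation}\label{linear}
C_H(P)\ge\log P-K(1+\Delta\log^+P),\qquad P>0,
\end{equation}
with an absolute constant $K$. This is trivial for $P\le1$, and it follows from Lemma \ref{sub} if some $p_k>1/5$. In the remaining case the profile is $\frac15$-non-sparse, and Theorem \ref{deloc} gives
\[
\log P-C_H(P)\le\E\min\{\log P,\log^+(1/Y)\}=\int_0^{\log P}\cN_H(e^{-s/2})\,ds\le K(1+\Delta\log P).
\]

Now let $P\ge1$, and cut the range of the delays into $J=\lfloor\Delta\log P\rfloor+1$ intervals of length $L/J$. The paths in one of them have total power $p\ge1/J$. After normalisation they form a PI channel $H'$ of spread at most $\Delta/J$. By Lemma \ref{sub} and (\ref{linear}),
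\[
C_H(P)\ge C_{H'}(pP)\ge\log P-\log J-2K .
\]
\qed

\section{\textbf{Concluding Remarks}}

We close by comparing the results with earlier work and stating what is left open.

\begin{itemize}
\item The capacity bounds for doubly dispersive channels in \cite{DSBS,DMB} concern underspread Rayleigh fading and rest on approximate diagonalisation. The maximal sets of positions that allow exact diagonalisation are classified in \cite{LDZ}. Theorems \ref{main}, \ref{twosided} and \ref{spread} concern the exact matrix (\ref{channel}), known at the receiver, and allow arbitrary powers and positions.

\item Bounds on the number of small singular values of the quantisation of a fixed smooth symbol are a standard semiclassical tool, see \cite{HS,V}. In Theorem \ref{deloc} the constant depends only on $\eps_0$, and not on the number of paths or on their arrangement. The cancellation at roots of unity behind Theorem \ref{offset} is classical. It appears, for example, in the computation of determinants over the discrete Heisenberg group \cite{LS}. Lemma \ref{hyperbola} realises it for any number of time-frequency shifts.

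\item Let the permitted spread $\Delta_0$ grow with the SNR. By Theorem \ref{spread} and the bound $C_H(P)\le\log(1+P)$, the worst-case capacity is $(1+o(1))\log P$ when $\Delta_0\le P^{o(1)}$. By Theorem \ref{twosided} and (\ref{explicit}), it is $\frac12\log P+O(1)$ when $\Delta_0\ge e^{P}$. We have not determined where the transition occurs between these ranges. Nor do we know whether the $\log\log P$ loss in Theorem \ref{spread} is needed for arbitrary profiles of bounded spread.
\end{itemize}

\appendices
\section{Proof of Lemmata \ref{moments} and \ref{count}}\label{appA}

\begin{proof}[Proof of Lemma \ref{moments}]
Put $\kappa=\sum p_k^2$. Pairing the phases gives $\E Y=1$ and $\E Y^2=2-\kappa$. Let $Z=HH^*H-2H$, so that
\[
\mu=\nE{Z}^2,\qquad\E[Y^2(Y-2)^2]=\nE{H^*Z}^2 .
\]
Separating the terms of $HH^*H$ in which the middle index equals an outer one, we find
\[
Z=-\sum_k\alpha_k^3X_kU_k+\sum_j\sum_{k,l\ne j}\alpha_j\alpha_k\alpha_l\,\overline{X_j}X_kX_l\,U_kU_j^*U_l .
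\]
By (\ref{comm}), $U_kU_j^*U_l+U_lU_j^*U_k$ is a unitary matrix times $1+e([v_k-v_j,v_l-v_j])$. Since $\sum_kp_k^3+\sum_{j\ne k}p_jp_k^2=\kappa$, orthogonality gives
\[
\mu=\kappa+\sum_{j,k,l\ \rm distinct}p_jp_kp_l\big(1+\cos2\pi[v_k-v_j,v_l-v_j]\big).
\]
The triples with a repeated index contribute between $2\kappa$ and $6\kappa$ to $\rho$. Hence $\mu\le\rho\le6\mu$.

For the last inequality write $Z=\sum_{\mathbf a\in\Z^n}X^{\mathbf a}Z_{\mathbf a}$. Each exponent $\mathbf a$ that occurs has at most three non-zero coordinates, and at most two coordinates equal to $1$. Let $\mathbf 1_k$ be the $k$-th unit vector. The coefficient of $X^{\mathbf b}$ in $H^*Z$ is
\[
\sum_k\alpha_kU_k^*Z_{\mathbf b+\mathbf 1_k}=A_{\mathbf b}+A'_{\mathbf b},
\]
where $A_{\mathbf b}$ collects the indices with $b_k\ne0$, and $A'_{\mathbf b}$ those with $b_k=0$. Only exponents $\mathbf b$ with at most four non-zero coordinates occur. So $A_{\mathbf b}$ has at most four terms, and
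\[
\sum_{\mathbf b}\nE{A_{\mathbf b}}^2\le4\sum_{\mathbf b,k}p_k\nE{Z_{\mathbf b+\mathbf 1_k}}^2=4\mu .
\]
The Cauchy--Schwarz inequality and $\sum\alpha_k^2=1$ give
\[
\sum_{\mathbf b}\nE{A'_{\mathbf b}}^2\le\sum_{\mathbf b}\sum_{k:\,b_k=0}\nE{Z_{\mathbf b+\mathbf 1_k}}^2=\sum_{\mathbf a}\#\{k:a_k=1\}\,\nE{Z_{\mathbf a}}^2\le2\mu .
\]
Therefore $\nE{H^*Z}^2\le2(4\mu+2\mu)=12\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
The idea is that a subset of nearly anticommuting positions can almost be recovered from its sum, so there must be many distinguishable sums.

Translate the channel as in (\ref{normal}). All positions then lie in $[-L,L]\times[-M,M]$. Let $r=\lfloor1/(16\rho)\rfloor$. It suffices to prove $r\le K\log(2+\Delta)$ with an absolute $K$, and we may assume $r\ge1$.

Draw $u_1,\dots,u_r$ independently from the positions, with probabilities $p_k$. For $a\ne b$ write $[u_a,u_b]\equiv\frac12+\delta_{ab}\pmod1$, where $|\delta_{ab}|\le\frac12$. Since $1+\cos2\pi(\frac12+\delta)\ge8\delta^2$ for $|\delta|\le\frac12$, inequality (\ref{normal}) gives $\E\delta_{ab}^2\le\rho/8$. Fix an outcome with $\sum_{a\ne b}\delta_{ab}^2\le r^2\rho/8$.

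For $\xi\in\{0,1\}^r$ put
\[
s(\xi)=(s_1(\xi),s_2(\xi))=\sum_a\xi_au_a,\qquad R_b(\xi)=\sum_{a\ne b}\big(\xi_a-\tfrac12\big)\delta_{ab}.
\]
With $|\xi|=\sum_a\xi_a$, we have
\begin{equation}\label{decode}
[s(\xi),u_b]\equiv\frac{|\xi|-\xi_b}{2}+R_b(\xi)+\frac12\sum_{a\ne b}\delta_{ab}\pmod1 .
\end{equation}
The mean of $\sum_bR_b(\xi)^2$ over $\xi$ is at most $r^2\rho/32$. Call $\xi$ good if this sum is at most $r^2\rho/16$. At least $2^{r-1}$ vectors are good.

Classify the good vectors by the parity of $|\xi|$ and by the two integers $\lfloor8Ms_1(\xi)/N\rfloor$ and $\lfloor8Ls_2(\xi)/N\rfloor$. There are at most $2(16r\Delta+2)^2$ classes.

If $\xi$ and $\xi'$ lie in one class, then $|[s(\xi)-s(\xi'),u_b]|\le\frac14$ for every $b$. By (\ref{decode}), $\xi_b\ne\xi_b'$ then forces $|R_b(\xi)-R_b(\xi')|\ge\frac14$. So the Hamming distance between $\xi$ and $\xi'$ is at most
\[
16\sum_b\big(R_b(\xi)-R_b(\xi')\big)^2\le4r^2\rho\le r/4 .
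\]
By Hoeffding's inequality, a Hamming ball of radius $r/4$ has at most $2^re^{-r/8}$ points. Counting the good vectors, we obtain $e^{r/8}\le4(16r\Delta+2)^2$. This implies $r\le K\log(2+\Delta)$.
\end{proof}

\section{Proof of Lemmata \ref{scalar} and \ref{window}}\label{appB}

\begin{proof}[Proof of Lemma \ref{scalar}]
The characteristic function of the sum is $\prod_kJ_0(\beta_k|\zeta|)$, where $J_0$ is the Bessel function. We have $J_0(t)=1-t^2/4+O(t^4)$ near $0$, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$ at infinity. Hence $|J_0(t)|\le(1+ct^2)^{-1/4}$ for some absolute $c>0$.

Summing over five distinct indices one at a time shows that the fifth elementary symmetric function of the $\beta_k^2$ is at least $\eta^5/120$. Therefore
\[
\prod_k|J_0(\beta_k|\zeta|)|\le\big(1+c^5\eta^5|\zeta|^{10}/120\big)^{-1/4}.
\]
The integral of the right side over the plane is a constant multiple of $1/\eta$. Fourier inversion completes the proof.
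\end{proof}

\begin{proof}[Proof of Lemma \ref{window}]
We use the short-time Fourier transform $V_g\mathbf{x}(u)=N^{-1/2}\langle\mathbf{x},\pi(u)g\rangle$. By (\ref{twirl}), $V_g^*V_g=\|g\|^2I$, and each row of $V_g$ has squared norm $\|g\|^2/N$. By (\ref{comm}), $V_g\pi(v)=\Lambda_vV_{\pi(v)^*g}$. Hence
\[
\|\Lambda_vV_g-V_g\pi(v)\|_{\rm op}=\|\pi(v)g-g\| .
\]
It remains to choose a unit vector $g$ that makes this small. If $L=0$, take $g$ supported at $t=0$. If $M=0$, take $g$ constant.

Otherwise, the number $L/\sqrt\Delta=N\sqrt\Delta/M$ lies in $[4,N/4]$. Let $\ell\le N/2$ be its ceiling, and let $g[t]$ be proportional to $(\ell-|t|)_+$ for $|t|\le N/2$. Since $\sum_t(\ell-|t|)_+^2\ge2\ell^3/3$, a time shift by one step moves $g$ by at most $\sqrt3/\ell$. A frequency shift by $\nu$ moves $g$ by at most $2\pi\nu\ell/N$. Thus
\[
\|\pi(v)g-g\|\le\frac{\sqrt3L}{\ell}+\frac{2\pi M\ell}{N}\le(\sqrt3+4\pi)\sqrt\Delta\le15\sqrt\Delta .\qedhere
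\]
\end{proof}

\section{The term $\Delta$ in Theorem \ref{deloc}}\label{appC}

The construction is an instance of the wave packet pseudomodes of Trefethen and Chapman \cite{TC}. Let $N=RL$, where $R$ is a large integer. Take five paths of equal power at $(0,0)$, $(0,1)$, $(0,2)$, $(0,3)$ and $(L,0)$. Then $\Delta=3/R$, and
\[
\sqrt5\,H\mathbf{x}[t]=b(t/N)\,\mathbf{x}[t]+X_5\,\mathbf{x}[t-L],\qquad b(\theta)=\sum_{k=1}^4X_k\,e((k-1)\theta).
\]
So $H$ is a direct sum of $L$ blocks, one for each residue class modulo $L$.

If $X_1=\dots=X_4=1$, then $|b(\theta)|=4\cos(\pi\theta)\cos(2\pi\theta)$ increases from $0$ to $4$ on $[-\frac14,0]$. We can therefore fix $-\frac14<\theta_1<\theta_2<0$ and $\gamma>0$ such that
\[
\min_{[\theta_1,0]}|b|>\gamma,\qquad\int_{\theta_1}^{\theta_2}\log|b|<-2\gamma,\qquad\int_{\theta_2}^{0}\log|b|>2\gamma .
\]
These inequalities persist when $X_1,\dots,X_4$ are close enough to $1$. This event has a probability $p_*>0$ that does not depend on $R$ or $L$. On it, $\log|b|$ is uniformly Lipschitz on $[\theta_1,0]$.

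Assume that the event occurs, and let $t_0<\dots<t_J$ be the points of one residue class in $[\theta_1N,0]$. Define $\mathbf{x}[t_0]=1$ and
\[
\mathbf{x}[t_i]=-X_5\,\mathbf{x}[t_{i-1}]/b(t_i/N),\qquad i=1,\dots,J,
\]
and let $\mathbf{x}$ vanish elsewhere. Then $H\mathbf{x}$ is supported on $\{t_0,t_J+L\}$, and $\|H\mathbf{x}\|\le2(|\mathbf{x}[t_0]|+|\mathbf{x}[t_J]|)$.

Let $t_*$ be the point $t_i$ nearest to $\theta_2N$. Comparing the two integrals with their Riemann sums of mesh $1/R$, we get
\[
|\mathbf{x}[t_*]|\ge e^{2\gamma R-O(1)}\max\big(|\mathbf{x}[t_0]|,|\mathbf{x}[t_J]|\big).
\]
So, for large $R$, each of the $L$ blocks has a singular value at most $e^{-\gamma R}$. Hence $\cN_H(e^{-3\gamma/\Delta})\ge p_*L/N=p_*\Delta/3$.

\begin{thebibliography}{99}
\bibitem{BF} M. Bombar and A. Fish, ``Delocalisation of one-dimensional marginals of product measures and the capacity of LTI discrete channels,'' arXiv preprint, September 2018.
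\bibitem{DMB} G. Durisi, V. I. Morgenshtern and H. B\"olcskei, ``On the sensitivity of continuous-time noncoherent fading channel capacity,'' arXiv:1107.2527.
\bibitem{DSBS} G. Durisi, U. G. Schuster, H. B\"olcskei and S. Shamai, ``Noncoherent capacity of underspread fading channels,'' arXiv:0804.1748.
\bibitem{FGHSS} A. Fish, S. Gurevich, R. Hadani, A. M. Sayeed and O. Schwartz, ``Delay-Doppler channel estimation in almost linear complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{HM} U. Haagerup and M. Musat, ``On the best constants in noncommutative Khintchine-type inequalities,'' \emph{J. Funct. Anal.}, vol. 250, 2007; arXiv:math/0611160.
\bibitem{HS} M. Hager and J. Sj\"ostrand, ``Eigenvalue asymptotics for randomly perturbed non-selfadjoint operators,'' arXiv:math/0601381.
\bibitem{K} H. K\"onig, ``On the best constants in the Khintchine inequality for Steinhaus variables,'' \emph{Israel J. Math.}, vol. 203, 2014.
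\bibitem{LDZ} S. Li, C. Du and Y. Zhu, ``On diagonalizable delay-Doppler channels and their diagonalizing waveforms,'' arXiv:2608.30717.
\bibitem{LS} D. Lind and K. Schmidt, ``A survey of algebraic actions of the discrete Heisenberg group,'' \emph{Russian Math. Surveys}, vol. 70, 2015.
\bibitem{RTW} M. Rapaport, T. Tkocz and I. Wu, ``Negative moments of Steinhaus sums,'' arXiv:2512.09077.
\bibitem{St} R. P. Stanley, \emph{Enumerative Combinatorics}, vol. 1, 2nd ed. Cambridge University Press, 2012.
\bibitem{T} E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{European Trans. Telecommun.}, vol. 10, 1999.
\bibitem{TC} L. N. Trefethen and S. J. Chapman, ``Wave packet pseudomodes of twisted Toeplitz matrices,'' \emph{Comm. Pure Appl. Math.}, vol. 57, 2004.
\bibitem{V} M. Vogel, ``Almost sure Weyl law for quantized tori,'' arXiv:1912.08876.
\end{thebibliography}
\end{document}
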